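# The Price of an Untrusted Solver: Sharp Privacy Limits for Approximate Minima Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

Practical objective perturbation accepts any approximate minimizer and hides the solver's error under a second layer of Gaussian noise. The analysis of Redberg, Koskela and Wang charges this layer as a separate Gaussian mechanism and gives no credit for the much larger noise already in the objective. We determine how much credit is due. For $(\epsilon,\delta)$-DP in dimension $d$, the correct first-order multiplier of the solver's error is $\sqrt{d(1-\delta^{2/d})}$ in place of $\sqrt{2\log(1/\delta)}$. The existing bound is therefore unimprovable when $d\gg\log(1/\delta)$, and can be loose by an unbounded factor when $d\ll\log(1/\delta)$. For Rényi DP, a dimension-free analysis can shrink the solver's term by at most a factor of $e$, and this factor is attained at small tolerances. Both lower bounds are matched by guarantees for every smooth convex objective.

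## 1 Introduction

Objective perturbation promises privacy for an exact minimizer, which numerical solvers do not deliver. Approximate Minima Perturbation (AMP) closes this gap: it accepts any point whose gradient has norm at most $\tau$, then adds output noise (Iyengar et al., 2019). The word *any* matters. Redberg, Koskela and Wang (2023), henceforth RKW, rely on it to tune the optimizer on private data at no extra privacy cost.

How much can a solver leak through its tolerance? The standard analysis imagines that the adversary is handed the exact minimizer, so that only the output noise conceals the solver's error. This looks wasteful. The exact minimizer is never released, and its fluctuations are typically far larger than the output noise. A fixed displacement would be almost invisible among them.

But the solver sees the perturbed objective before it answers. It can push its answer toward a prearranged pattern on one dataset and away from that pattern on a neighboring one. This paper works out how well such a strategy can do.

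### 1.1 Our Contributions

- **We find the worst-case $(\epsilon,\delta)$-privacy of AMP, including the leading constant** (Theorem 3.1). The lower bound comes from a solver built on a random code. When $d\gg\log(1/\delta)$, it attains the composition bound of RKW to first order, however large the objective noise is.
- **We prove a matching non-asymptotic guarantee** (Theorem 3.2). It holds for all smooth convex losses and all solvers, and it takes any Rényi bound for the exact minimizer as a black box.
- **We show that the solver's Rényi term can be improved by a factor of $e$ and no more** (Theorem 3.3). The lower bound holds for all parameters. The upper bound matches it for small tolerances, uniformly over the dimension and the objective.

### 1.2 A Short History of Inexact Minimizers

Objective perturbation is due to Chaudhuri et al. (2011), and its Gaussian version to Kifer et al. (2012). Iyengar et al. (2019) and Bassily et al. (2019) cover inexact solutions with output noise, as do Cortild and Cartis (2026) for quadratic perturbations. The sharpest solver-independent analysis of AMP that we know is that of RKW. Their lower bound (their Section 3.3) concerns only the exact minimizer. Watkins and Arora (2026) dispense with output noise for one specific solver, gradient descent. They also observe that, without output noise, an initialization depending on the perturbation can destroy privacy.

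Our constructions borrow from information hiding. Costa (1983) showed that interference known to a sender need not reduce capacity, and Chen and Wornell (2001) embed messages by moving a signal toward a codeword. Sinusoidal embedders and detectors appear in Furon's (2007) theory of zero-bit watermarking. We adapt these ideas to likelihood ratios of rare events.

Most of our work goes into the converses, since an adversarial dataset can distort the noise through an arbitrary convex objective. One step is modeled on the infimum-convolution method of Bobkov, Gentil and Ledoux (2001).

## 2 Preliminaries

### 2.1 Differential Privacy

Datasets are neighbors if one is obtained from the other by adding a record. Let $P,P'$ denote a mechanism's output laws on an ordered pair of neighbors. The mechanism is $(\epsilon,\delta)$-DP if $P(A)\le e^\epsilon P'(A)+\delta$ for all such pairs and all events $A$. It is $(\alpha,\epsilon)$-RDP, for $\alpha>1$, if for all such pairs

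$$D_\alpha(P\|P')=\tfrac1{\alpha-1}\log\mathbb E_{P'}\big[(dP/dP')^\alpha\big]\le\epsilon .$$

### 2.2 Approximate Minima Perturbation

All losses in this paper are convex and have Lipschitz gradients. Put

$$\mathcal J_Z(\theta)=\sum_{z\in Z}\ell(\theta;z)+\tfrac\lambda2|\theta|^2,\qquad\theta\in\mathbb R^d .$$

AMP draws $b_0\sim\mathcal N(0,\sigma^2I)$ and obtains from a *solver* a point $\tilde\theta$ with $|\nabla\mathcal J_Z(\tilde\theta)+b_0|\le\tau$. It releases $\tilde\theta+\mathcal N(0,\sigma_{\rm out}^2I)$. A solver is any measurable rule that meets the tolerance. It may use $Z$, $b_0$ and its own coins.

We call a loss *admissible* if it is a generalized linear loss with features of norm at most $1$, a $\beta$-smooth link, and gradients of norm at most $C$ (possibly after clipping). For such losses we assume $\lambda>\beta$. Three ratios govern privacy:

$$\mu=\frac C\sigma,\qquad r=\frac{\tau}{\lambda\sigma_{\rm out}},\qquad s=\frac{\sigma}{\lambda\sigma_{\rm out}} .$$

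The case of interest is large $s$, where the output noise is the smaller of the two perturbations.

**Theorem 2.1 (RKW, Theorems 3.2 and 4.1).** *For admissible losses, the exact minimizer is $(\alpha,\epsilon_0(\alpha))$-RDP with*

$$\epsilon_0(\alpha)=-\log\Big(1-\frac\beta\lambda\Big)+\frac{\mu^2}2+\frac1{\alpha-1}\log\mathbb E\,e^{(\alpha-1)\mu|G|},\qquad G\sim\mathcal N(0,1).$$

*With any solver, AMP is $(\alpha,\ \epsilon_0(\alpha)+2\alpha r^2)$-RDP.*

**Normalized form.** Set $x=\theta/\sigma_{\rm out}$, $J(x)=\mathcal J_Z(\sigma_{\rm out}x)/(\lambda\sigma_{\rm out}^2)$ and $b=-b_0/(\lambda\sigma_{\rm out})$. Then $J$ is $1$-strongly convex, and AMP becomes

$$b\sim\gamma=\mathcal N(0,s^2I),\qquad|\nabla J(x(b))-b|\le r,\qquad Y=x(b)+N,\quad N\sim\mathcal N(0,I).$$

We use this form from now on.

## 3 Sharp Privacy Bounds

### 3.1 Approximate DP

Write $\Lambda=\log(1/\delta)$, $d_*=\min\{d,\Lambda\}$ and $q_d(u)=d(1-e^{-2u/d})$. Define

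$$\Psi=\max_{0\le u\le\Lambda}\Big\{\mu\sqrt{2(\Lambda-u)}+2r\sqrt{q_d(u)}\Big\}.$$

Let $\epsilon^*(\delta)$ be the least $\epsilon$ for which AMP in dimension $d$ is $(\epsilon,\delta)$-DP with every admissible loss and every solver.

**Theorem 3.1 (Worst-case approximate DP of AMP).** *Consider any sequence of parameters along which*

$$d_*\to\infty,\qquad\frac{s\,d_*}{\Lambda}\to\infty,\qquad e^{-o(d_*)}\le\Psi=o(d_*),\qquad-\log\Big(1-\frac\beta\lambda\Big)=o(\Psi).$$

*Then $\epsilon^*(\delta)=(1+o(1))\,\Psi$.*

The third condition includes every constant privacy level. The fourth sets aside the curvature term of Theorem 2.1, which we do not study.

The formula describes how an event of probability $e^{-\Lambda}$ is shared between the two noises. The objective noise supplies $\Lambda-u$ of the exponent and the output noise supplies $u$. The quantity $q_d(u)$ is the variance that an optimal $u$-nat description removes from a $d$-dimensional standard Gaussian.

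The upper half of Theorem 3.1 follows from a guarantee with no asymptotics.

**Theorem 3.2 (Dimension-aware guarantee for AMP).** *Let $s\ge1$, and suppose the exact minimizer is $(\alpha,\epsilon_0(\alpha))$-RDP for some function $\epsilon_0$. Given $\epsilon>0$, put $B=\Lambda+\epsilon$ and*

$$\Delta=\frac{\sqrt{2Bd}+3B}{s},\qquad\bar q(u)=\min\{2u,\ q_d(u)+\Delta\},$$

$$c(u)=r\sqrt{\bar q(u)}+4r^2,\qquad\mathcal E(k)=\inf_{\alpha>1}\Big\{\epsilon_0(\alpha)+\frac k{\alpha-1}\Big\}.$$

*If $\epsilon\ge2c(u)+\mathcal E(\Lambda-u+c(u))$ for all $u\in[0,\Lambda]$, then AMP is $(\epsilon,\delta)$-DP with every solver.*

### 3.2 Rényi DP

Let $\epsilon^*_\alpha$ be the supremum of $D_\alpha$ over all dimensions, admissible losses, solvers and neighbors.

**Theorem 3.3 (Worst-case RDP of the solver).**

*(a) For all parameters and all $\alpha>1$,*

$$\epsilon_\alpha^*\ \ge\ \frac{\alpha\mu^2}2\cdot\frac{s^2}{1+s^2}+\frac{2\alpha r^2}{e}.$$

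*(b) Let $s\ge1$ and $\alpha r\le1$. For any objective in any dimension, the output laws $P_+,P_-$ of any two solvers satisfy*

$$D_\alpha(P_+\|P_-)\le2\alpha r^2\Big(\frac1e+O\big(s^{-2}+r^{1/4}+\alpha r\big)\Big),$$

*with an absolute implied constant.*

*(c) If $\alpha$ is fixed, $r\to0$, $s\to\infty$ and $\mu+\beta/\lambda=o(r^2)$, then $\epsilon^*_\alpha=(1/e+o(1))\,2\alpha r^2$.*

### 3.3 Room for Improvement

In the regime of Theorem 3.1, the standard conversion of Theorem 2.1 gives

$$\epsilon=(1+o(1))\sqrt{2\Lambda(\mu^2+4r^2)}.$$

This is $\Psi$ with $q_d(u)$ replaced by its limit $2u$. So **when $d/\Lambda\to\infty$, no analysis can improve the leading constant of RKW.** For smaller $d$ there is room. When the solver's term dominates ($\mu=o(r\sqrt{d_*/\Lambda})$), the limiting ratio of the truth to their bound is as follows.

| $d/\log(1/\delta)$ | $\infty$ | $10$ | $2$ | $1$ | $0.1$ |
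|---|---|---|---|---|---|
| ratio | $1$ | $0.95$ | $0.80$ | $0.66$ | $0.22$ |

In the regime of Theorem 3.3(c), Theorem 2.1 is loose by exactly a factor of $e$. The two findings are compatible because the conversion to small $\delta$ uses orders with $\alpha r\asymp\sqrt\Lambda$. In high dimension, the objective noise reduces the variance of the solver's privacy loss but leaves the exponent of its far tail intact.

## 4 Two Leaky Solvers

Both solvers are defined for $J(x)=|x|^2/2$, whose exact minimizer is $b$. Each picks a displacement $v(b)$ with $|v(b)|\le r$. It returns $b+v(b)$ on one dataset and $b-v(b)$ on the other. Write $Y_\pm=b\pm v(b)+N$.

**The coding solver.** Fix $u>0$ and $\zeta\in(0,1]$. Define

$$R=\frac d{\sqrt{q_d(u)}},\qquad R_0=Re^{-u/d},\qquad R_1=(1+\zeta)R,$$

so that $R^2=R_0^2+d$. Draw a codebook from the homogeneous Poisson process on $\mathbb R^d$ that has one expected point per ball of radius $(1+2\zeta)R$. If exactly one codeword lies within $R_1$ of $b$, let $v(b)$ point toward it and have length $r$. Otherwise let $v(b)=0$. Let $A$ be the set of points within $R_0$ of some codeword.

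**Lemma 4.1.** *Let $d\ge2$ and $r\le\zeta\sqrt d/2$. Put*

$$p=\frac{e^{-u}}{(1+2\zeta)^d},\qquad\omega=e^{-\zeta^2d/8},\qquad g=\frac{1-1/d}{1+2\zeta}\,r\sqrt{q_d(u)} .$$

*For every law of $b$, and on average over the codebook,*

$$\Pr(Y_+\in A)\ge p(1-\omega)^2e^{g},\qquad\Pr(Y_-\in A)\le p\,(e^{-g}+2\omega).$$

**The cosine solver.** Let $v(b)=r\cos(b)/|\cos(b)|$, where the cosine acts coordinatewise. This displacement takes linear time to compute.

**Lemma 4.2.** *For all $r,s>0$ and $\alpha>1$, the cosine solver has $\liminf_{d\to\infty}D_\alpha(Y_+\|Y_-)\ge2\alpha r^2/e$.*

## 5 Conclusion

Allowing an arbitrary solver has a privacy cost that more objective noise cannot remove. In high dimension and for small $\delta$, composition already gives that cost to first order. In low dimension a rate–distortion curve replaces the Gaussian tail, and at fixed Rényi order the cost falls by a factor of $e$.

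Our bounds match only in the stated limits, so the exact privacy profile at finite parameters remains open. We also do not know whether an efficient solver can attain Theorem 3.1, since the coding solver searches an unstructured codebook.

## References

- R. Bassily, V. Feldman, K. Talwar, A. Thakurta. Private stochastic convex optimization with optimal rates. NeurIPS, 2019.
- S. Bobkov, I. Gentil, M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.*, 2001.
- K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.
- B. Chen, G. Wornell. Quantization index modulation. *IEEE Trans. Inf. Theory*, 2001.
- D. Cortild, C. Cartis. Quadratic objective perturbation: curvature-based differential privacy. arXiv:2605.05905, 2026.
- M. Costa. Writing on dirty paper. *IEEE Trans. Inf. Theory*, 1983.
- T. van Erven, P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inf. Theory*, 2014.
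- T. Furon. A constructive and unifying framework for zero-bit watermarking. *IEEE Trans. Inf. Forensics Secur.*, 2007.
- R. Iyengar, J. Near, D. Song, O. Thakkar, A. Thakurta, L. Wang. Towards practical differentially private convex optimization. IEEE S&P, 2019.
- D. Kifer, A. Smith, A. Thakurta. Private convex empirical risk minimization and high-dimensional regression. COLT, 2012.
- I. Mironov. Rényi differential privacy. CSF, 2017.
- D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.
- R. Redberg, A. Koskela, Y.-X. Wang. Improving the privacy and practicality of objective perturbation for differentially private linear learners. NeurIPS, 2023. arXiv:2401.00583.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.
- A. Watkins, R. Arora. Differential privacy of gradient descent on perturbed objectives. arXiv:2610.02716, 2026.

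# Appendix

## A Notation and Basic Facts

For upper bounds we may condition on the solver's coins, so we take solvers to be deterministic.

Let $J^*$ be the convex conjugate of $J$. The exact minimizer $x_0=\nabla J^*=(\nabla J)^{-1}$ is a bi-Lipschitz bijection of $\mathbb R^d$. Its derivative $S(b)$ exists almost everywhere, is symmetric, and satisfies $0\prec S\preceq I$. By strong convexity, every solver obeys

$$|x(b)-x_0(b)|\le r,\qquad\langle b,x(b)\rangle-J(x(b))\ge J^*(b)-r^2/2.\tag{A.1}$$

The function $q_d(u)$ is concave in $u$ and increasing in both $u$ and $d$. It satisfies $2u(1-u/d)\le q_d(u)\le2u$. Taking $u=0$ and $u=\Lambda$ in the definition of $\Psi$ gives

$$\mu\sqrt{2\Lambda}\le\Psi,\qquad r\sqrt{d_*}\le2r\sqrt{q_d(\Lambda)}\le\Psi.\tag{A.2}$$

## B Lower Bounds

### B.1 Proof of Lemma 4.1

By translation invariance, take $b=0$. The ball of radius $R_1$ about $0$ contains a codeword with probability at most

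$$\Big(\frac{1+\zeta}{1+2\zeta}\Big)^d\le e^{-\zeta d/3}\le\omega .$$

Let $\pi$ be the density of $N+U$, where $U$ is independent and uniform on the ball of radius $R_0$. The Poisson intensity times $\Pr(|z-N|\le R_0)$ equals $p\,\pi(z)$. Since $\mathbb E[\,|N+U|\mid U]\le R$ and $R_1-r\ge R+\zeta\sqrt d/2$, Gaussian concentration gives

$$\Pr(|N+U|>R_1-r)\le\omega .\tag{B.1}$$

Write $\hat z=z/|z|$. For $Y_+$, consider only the event that the $R_1$-ball contains exactly one codeword $z$ and that $Y_+$ lands within $R_0$ of it. The radial substitution $z'=z-r\hat z$ gives

$$\begin{aligned}\Pr(Y_+\in A)&\ge(1-\omega)\,p\int_{r<|z|\le R_1}\pi(z-r\hat z)\,dz\\&=(1-\omega)\,p\int_{|z'|\le R_1-r}\Big(1+\frac r{|z'|}\Big)^{d-1}\pi(z')\,dz' .\end{aligned}$$

The Jacobian factor is at least $e^{(d-1)r/R_1}\ge e^g$. Together with (B.1), this proves the first bound.

For $Y_-$, we bound the expected number of codewords within $R_0$ of $Y_-$. By the Mecke formula, this is computed by inserting a codeword $z$ into an independent codebook and integrating over $z$. There are three cases.

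1. If $|z|\le R_1$ and the $R_1$-ball holds no other codeword, then $v=r\hat z$. The contribution is at most
$$p\int_{|z|\le R_1}\pi(z+r\hat z)\,dz\le p\Big(1-\frac r{R_1+r}\Big)^{d-1}\le pe^{-g}.$$
2. If $|z|\le R_1$ and the ball holds another codeword, then $v=0$. The contribution is at most $p\omega$.
3. If $|z|>R_1$, then $v$ does not depend on $z$. The contribution is $p\,\mathbb E\int_{|z|>R_1}\pi(z+v)\,dz\le p\omega$, by (B.1).

Summing proves the second bound. ∎

### B.2 Proof of Lemma 4.2

Taylor's theorem gives

$$\sum_i\sin Y_{\pm,i}=\sum_i\sin(b_i+N_i)\ \pm\ \frac r{|\cos b|}\sum_i\cos(b_i+N_i)\cos b_i+O(r^2).$$

Let $V=\mathbb E\sin^2(b_1+N_1)$ and $V'=\mathbb E\cos^2b_1$. Both arguments are centered Gaussians, so $V\le\frac12\le V'$. Also $\mathbb E[\cos(b_1+N_1)\cos b_1]=e^{-1/2}V'$. The central limit theorem and the law of large numbers yield

$$\frac1{\sqrt{dV}}\sum_i\sin Y_{\pm,i}\ \Rightarrow\ \mathcal N\Big(\pm r\sqrt{V'/(eV)},\ 1\Big).$$

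The two limits have Rényi divergence $2\alpha r^2V'/(eV)\ge2\alpha r^2/e$. The lemma follows from data processing and the weak lower semicontinuity of $D_\alpha$ (van Erven and Harremoës, 2014). ∎

### B.3 Proof of Theorem 3.3(a)

As in RKW's Gaussian example, let $Z'$ be empty and let $Z$ contain one record with linear loss $-C\theta_1$. The normalized exact minimizers are $b+\mu s\,e_1$ on $Z$ and $b$ on $Z'$. For both objectives, the gradient residual equals the displacement from the exact minimizer.

The solver leaves the first coordinate exact. That coordinate of $Y$, after rescaling, has law $\mathcal N(\mu',1)$ on $Z$ and $\mathcal N(0,1)$ on $Z'$, where $\mu'=\mu s/\sqrt{1+s^2}$.

On the other coordinates, use the cosine solver with sign $+$ on $Z$ and sign $-$ on $Z'$. The two blocks are independent, so their divergences add. Now let $d\to\infty$ and apply Lemma 4.2. ∎

### B.4 Proof of the Lower Bound in Theorem 3.1

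Use the same datasets. Fix $\eta\in(0,1/6)$, let $u_*$ attain the maximum defining $\Psi$, and set

$$u=(1-3\eta)u_*+\eta\Lambda,\qquad a=\sqrt{2(1-3\eta)(\Lambda-u_*)},$$

$$d'=\min\{d-1,\lceil u/\eta\rceil\},\qquad\zeta=\eta^2/4 .$$

Run the coding solver on $d'$ coordinates other than the first, and leave all remaining coordinates exact. The statements below hold far enough along the sequence.

We have $d'\ge d_*-1$, and $r=o(\sqrt{d_*})$ by (A.2). So Lemma 4.1 applies in dimension $d'$, with $\omega=e^{-\Omega(d_*)}$ and $g\le\Psi/2=o(d_*)$. Since $\Psi\ge e^{-o(d_*)}$, it follows that $\omega e^g=o(\Psi)$.

If $d'\ge u/\eta$, then $q_{d'}(u)\ge2u(1-\eta)$. If $d'=d-1$, then $q_{d'}(u)\ge(1-1/d)q_d(u)$. In either case, concavity gives

$$q_{d'}(u)\ge(1-\eta)q_d(u)\ge(1-3\eta)^2q_d(u_*).$$

Consider the event that the coding block lies in $A$ and the rescaled first coordinate exceeds $\mu'+a$. Let $p_+$ and $p_-$ be its probabilities on $Z$ and $Z'$, averaged over the codebook. On this event, the first coordinate has likelihood ratio at least $e^{\mu'a}$. Because $s\to\infty$, we have $\mu'=(1-o(1))\mu$. Therefore

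$$\log(p_+/p_-)\ge\mu'a+2g-O(\omega e^g)\ge(1-5\eta)\Psi .$$

Next, $u+a^2/2=(1-2\eta)\Lambda$ and $2\zeta d'\le\eta\Lambda/2+1$. The Gaussian tail estimate then gives

$$p_+\ge\exp\big(-u-2\zeta d'-a^2/2-O(\log\Lambda)\big)\ge\delta e^{\eta\Lambda}.$$

Combining the last two displays,

$$p_+-e^{(1-6\eta)\Psi}p_-\ \ge\ \delta e^{\eta\Lambda}(1-e^{-\eta\Psi})>\delta .$$

The left side is an average over codebooks, so some fixed codebook satisfies the same inequality. Thus $\epsilon^*(\delta)\ge(1-6\eta)\Psi$, and $\eta$ was arbitrary. ∎

## C Approximate DP Analysis of an Arbitrary Solver

Fix an event $A$ of positive Lebesgue measure, and define

$$L(x)=\log\Pr(x+N\in A)\le0 .$$

Let $m(x)$ and $\Sigma(x)$ be the mean and covariance of $N$ given $x+N\in A$. Then $\nabla L=m$ and $\nabla^2L=\Sigma-I\succeq-I$. In particular,

$$L(x+v)\ge L(x)+\langle m(x),v\rangle-|v|^2/2.\tag{C.1}$$

Put $D(x)=\operatorname{tr}(I-\Sigma(x))_+$, the trace of the positive part. For any law $Q$ of $b$, the Gibbs variational principle gives

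$$-\log\Pr(Y\in A)\le\mathrm{KL}(Q\|\gamma)-\mathbb E_QL(x(b)),\tag{C.2}$$

with equality when $dQ/d\gamma\propto e^{L(x(b))}$.

We will carry the optimal $Q$ from the first solver to its exact minimizer, then to the neighboring exact minimizer, and finally to the second solver. Each solver step can be paid for in two ways. Leaving $b$ in place has a cost governed by $|m|^2$, while transporting $b$ has a cost governed by $D$. One of the two is always small.

### C.1 An Entropy Dichotomy

**Lemma C.1.** *If a random point $X$ has $-\mathbb EL(X)\le u$, then $\mathbb E|m(X)|^2\le2u$. Moreover,*

$$\mathbb E|m(X)|^2\le\bar q(u)\qquad\text{or}\qquad\mathbb ED(X)+\Delta\le\bar q(u).$$

*Proof.* The number $-L(x)$ is the KL divergence of the conditioned law of $N$ from $\mathcal N(0,I)$. Gaussians maximize entropy for a given covariance, so

$$-2L\ge|m|^2+\operatorname{tr}(\Sigma-I-\log\Sigma).$$

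This proves the first claim.

The function $h(y)=-y-\log(1-y)$ is convex and increasing on $[0,1)$. Discard the eigenvalues of $\Sigma$ above $1$ and apply Jensen's inequality. With $M=\min\{\mathbb E|m|^2,\mathbb ED\}$, we get

$$2u\ge\mathbb E|m|^2+d\,h(\mathbb ED/d)\ge M+d\,h(M/d)=-d\log(1-M/d).$$

Hence $M\le q_d(u)$. If $\mathbb E|m|^2>\bar q(u)$, the first claim forces $\bar q(u)=q_d(u)+\Delta$. Then $M=\mathbb ED$, which gives the second alternative. ∎

We also need the Gaussian cost of a transport $T(b)=b+t\,m(X)$, where $X$ is a function of $b$ and $0\le t\le1$. Suppose that $\mathrm{KL}(Q\|\gamma)\le B$ and $-\mathbb E_QL(X)\le B$. Talagrand's (1996) inequality $W_2^2(Q,\gamma)\le2s^2\,\mathrm{KL}(Q\|\gamma)$ gives $(\mathbb E_Q|b|^2)^{1/2}\le s(\sqrt d+\sqrt{2B})$. Since $\mathbb E_Q|m(X)|^2\le2B$ and $s\ge1$,

$$\mathbb E_Q\frac{|T(b)|^2-|b|^2}{2s^2}\le\frac{t\sqrt{2B}(\sqrt d+\sqrt{2B})}s+\frac{t^2B}{s^2}\le t\Delta.\tag{C.3}$$

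### C.2 From the Solver to the Exact Minimizer

**Lemma C.2.** *Let $k=\mathrm{KL}(Q\|\gamma)\le B$ and $u=-\mathbb E_QL(x(b))$. Let $w\ge r$ and $c=rw+r^2$, and suppose that $u+c\le B$ and $\bar q(u+c)\le w^2$. Then there is a law $Q_0$ for which $k_0=\mathrm{KL}(Q_0\|\gamma)$ and $u_0=-\mathbb E_{Q_0}L(x_0(b))$ satisfy*

$$k_0\le k+c,\qquad u_0\le u+c,\qquad k_0+u_0\le k+u+c .$$

*Proof.* Put $t_*=r/w\le1$. For $t\ge0$, let

$$V_t(b)=\max_x\{\langle b,x\rangle-J(x)+tL(x)\},$$

and let $x_t(b)$ be a jointly Borel choice of maximizer. The maximum is attained because $L\le0$ and $J$ is strongly convex.

The function $t\mapsto V_t(b)$ is convex, with subgradient $L(x_t(b))$. It is continuous at $0$, since $V_0+tL(x_0)\le V_t\le V_0$. Using $x(b)$ as a competitor and applying (A.1),

$$\int_0^{t_*}L(x_t(b))\,dt=V_{t_*}(b)-V_0(b)\ge t_*L(x(b))-r^2/2 .$$

Let $\bar u_t=-\mathbb E_QL(x_t(b))$. The average of $\bar u_t+tw^2$ over $[0,t_*]$ is at most $u+r^2/(2t_*)+t_*w^2/2=u+rw$. We can therefore fix $t\in(0,t_*]$ with

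$$\bar u_t+tw^2\le u+rw.\tag{C.4}$$

The first-order condition says that $x_t(b)=x_0(T(b))$, where $T(b)=b+t\,m(x_t(b))$. Apply Lemma C.1 to $X=x_t(b)$.

*Case 1: $\mathbb E_Q|m(X)|^2\le w^2$.* Take $Q_0=Q$. Since $|x_0(b)-X|\le t|m(X)|$, inequalities (C.1) and (C.4) give

$$u_0\le\bar u_t+tw^2+t^2w^2/2\le u+c.$$

*Case 2: $\mathbb E_QD(X)+\Delta\le w^2$.* Let $Q_0$ be the law of $T(b)$, so that $u_0=\bar u_t$.

The locally Lipschitz map $U(y)=y-t\,m(x_0(y))$ satisfies $U\circ T=\mathrm{id}$. It therefore maps the Borel set $\Gamma=\{y:T(U(y))=y\}$ bijectively onto $\mathbb R^d$. By the area formula, $Q_0$ has a density on $\Gamma$, equal to the density of $Q$ at $U(y)$ times $|\det\nabla U(y)|$.

At almost every $y\in\Gamma$, the map $\nabla J$ has derivative $S(y)^{-1}$ at the point $x_0(y)$. This point is a maximizer in $V_t(U(y))$, so the second-order condition gives $S^{-1}+t(I-\Sigma)\succeq0$. Hence $I+tS^{1/2}(I-\Sigma)S^{1/2}$ is positive semidefinite. Its determinant equals $\det\nabla U$, and so

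$$0\le\det\nabla U\le\exp\big(t\operatorname{tr}((I-\Sigma)S)\big)\le e^{tD}.$$

With (C.3), this yields

$$k_0\le k+t\,\mathbb E_QD(X)+t\Delta\le k+tw^2 .$$

All three claims now follow from (C.4) and $tw^2\le rw$. ∎

### C.3 From the Exact Minimizer to the Solver

**Lemma C.3.** *Let $k=\mathrm{KL}(Q\|\gamma)\le B$ and $u=-\mathbb E_QL(x_0(b))\le B$. If $w\ge r$ and $\bar q(u)\le w^2$, then every solver satisfies*

$$-\log\Pr(Y\in A)\le k+u+rw+r^2 .$$

*Proof.* Apply Lemma C.1 to $X=x_0(b)$. If $\mathbb E_Q|m(X)|^2\le w^2$, the claim follows directly from (A.1), (C.1) and (C.2).

Otherwise $\mathbb E_QD(X)+\Delta\le w^2$. Set $t=r/(2w)\le\frac12$ and

$$T(b)=b+t\,m(x_0(b))=\nabla(J+tL)(x_0(b)).$$

This map is locally Lipschitz. It is injective because $J+tL$ is $(1-t)$-strongly convex. With $H=(I-\Sigma)_+\preceq I$, almost everywhere we have

$$\det\nabla T\ge\det(I-tS^{1/2}HS^{1/2})=\det(I-tH^{1/2}SH^{1/2})\ge\det(I-tH)\ge e^{-tD/(1-t)}.$$

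By the area formula and (C.3), the law $Q_1$ of $T(b)$ satisfies

$$\mathrm{KL}(Q_1\|\gamma)\le k+\frac{tw^2}{1-t}.$$

Next we show that the solver cannot move much in the direction of $-m$ after this transport. Let $v=x(T(b))-x_0(b)$. Strong convexity and the tolerance give

$$|v|^2\le\langle\nabla J(x(T(b)))-b,\ v\rangle\le t\langle m(X),v\rangle+r|v| .$$

By (C.1),

$$L(x(T(b)))-L(x_0(b))\ge\frac{(1-t)|v|^2-r|v|}t\ge-\frac{r^2}{4t(1-t)} .$$

Apply (C.2) to $Q_1$. The excess over $k+u$ is at most

$$\frac{tw^2+r^2/(4t)}{1-t}=\frac{rw}{1-t}\le rw(1+2t)=rw+r^2.\qquad∎$$

### C.4 Proof of Theorem 3.2

Let $P,P'$ be the output laws on two neighbors with objectives $J,J'$. It suffices to prove $P(A)\le e^\epsilon P'(A)$ whenever $P(A)>\delta$.

Choose $Q$ attaining equality in (C.2). In the notation of Lemma C.2, we have $k+u=-\log P(A)\le\Lambda$. Set $w=\sqrt{\bar q(u)}+3r$, so that $c=rw+r^2=c(u)$. Since $\bar q$ is $2$-Lipschitz,

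$$\bar q(u+c)\le(w-3r)^2+2rw+2r^2\le w^2 .$$

Also $u+c\le B$. Lemma C.2 therefore supplies $Q_0$, $k_0$ and $u_0$.

Let $\nu$ be the law of $x_0(b)$ under $Q_0$, and let $\Pi,\Pi'$ be the laws of the two exact minimizers. Since $x_0$ is a bijection, $\mathrm{KL}(\nu\|\Pi)=k_0$. The variational principle applied to $(\alpha-1)\log(d\Pi/d\Pi')$ gives

$$\mathbb E_\nu\log\frac{d\Pi}{d\Pi'}\le\epsilon_0(\alpha)+\frac{k_0}{\alpha-1}.$$

Since $k_0\le\Lambda-u+c$, the hypothesis of the theorem implies

$$\mathrm{KL}(\nu\|\Pi')\le k_0+\mathcal E(k_0)\le k_0+\epsilon-2c\le B .$$

Now apply Lemma C.3 to the objective $J'$ and the image of $\nu$ under $\nabla J'$. This gives

$$-\log P'(A)\le(k_0+\epsilon-2c)+u_0+c\le k+u+\epsilon=-\log P(A)+\epsilon.\qquad∎$$

### C.5 Proof of the Upper Bound in Theorem 3.1

Fix $\eta>0$ and take $\epsilon=(1+\eta)\Psi$. Eventually $B\le2\Lambda$ and $s\ge1$. For $u\le\Lambda$,

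$$\bar q(u)-q_d(u)\le\min\{2\Lambda^2/d,\ \Delta\}=o(d_*).$$

Indeed, if $d\le\Lambda$, then $\Delta\le8\Lambda/s=o(d_*)$. If $d>\Lambda$, then $\Delta\le8\sqrt{\Lambda d}/s$, and the minimum is at most $(2\Lambda^2/d)^{1/3}\Delta^{2/3}=O(\Lambda s^{-2/3})$.

By (A.2), it follows that $c(u)=r\sqrt{q_d(u)}+o(\Psi)$ uniformly in $u$. In particular, $c(u)=o(\Lambda)$.

Using $\mathbb Ee^{t|G|}\le2e^{t^2/2}$ in Theorem 2.1 gives

$$\mathcal E(k)\le-\log(1-\beta/\lambda)+\mu^2/2+\mu\sqrt{2(k+\log2)} .$$

Applying (A.2) again, $\mathcal E(\Lambda-u+c(u))\le\mu\sqrt{2(\Lambda-u)}+o(\Psi)$. Hence

$$2c(u)+\mathcal E(\Lambda-u+c(u))\le(1+o(1))\Psi,$$

and the hypothesis of Theorem 3.2 eventually holds. ∎

## D RDP Analysis of an Arbitrary Solver

Let $P_0$ be the law of $Y_0=x_0(b)+N$. For a bounded function $f$ with $\mathbb Ef(Y_0)^2=1$, put $F(x)=\mathbb Ef(x+N)$ and

$$a_k=\mathbb E\,|\nabla^kF(x_0(b))|^2 ,$$

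where tensors carry the Hilbert–Schmidt norm. Parseval's identity for the Hermite expansion in $N$ gives

$$\sum_{k\ge0}a_k/k!=1.\tag{D.1}$$

Write $g(b)=\nabla F(x_0(b))$.

### D.1 The Constant $1/e$

**Lemma D.1.** $\ \mathbb E\langle g,Sg\rangle\le(1+s^{-2})/e$.

*Proof.* For a bounded Lipschitz vector field $h$, let $\nabla^*h=\langle b,h\rangle/s^2-\operatorname{div}h$. Gaussian integration by parts (Nualart, 2006, Section 1.3) gives, for bounded Lipschitz $\phi$,

$$\mathbb E\langle\nabla\phi,h\rangle=\mathbb E[\phi\,\nabla^*h],\qquad\mathbb E(\nabla^*h)^2=s^{-2}\,\mathbb E|h|^2+\mathbb E\operatorname{tr}\big((\nabla h)^2\big).$$

For $k\ge1$ and $\iota\in[d]^{k-1}$, let $\phi_\iota$, $h_\iota$ and $H_\iota$ be the value, gradient and Hessian of $\partial_\iota F$ at $x_0(b)$. As functions of $b$, they satisfy $\nabla\phi_\iota=Sh_\iota$ and $\nabla h_\iota=H_\iota S$. Define

$$a_k'=\sum_\iota\mathbb E\langle h_\iota,Sh_\iota\rangle\in[0,a_k].$$

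Our goal is to bound $a_1'$. Because $0\preceq S\preceq I$, we have $\operatorname{tr}((H_\iota S)^2)\le\operatorname{tr}(H_\iota SH_\iota)$. The expectations of the latter traces sum to $a'_{k+1}$. Therefore

$$2a_k'=2\sum_\iota\mathbb E[\phi_\iota\,\nabla^*h_\iota]\le a_{k-1}+s^{-2}a_k+a'_{k+1}.\tag{D.2}$$

We combine these inequalities with the weights

$$w_k=\frac1{(k-1)!}\int_0^1(1-t)e^{1-t}t^{k-1}\,dt .$$

Taylor's formula at $y=1$ gives $e^y-ey=(y-1)^2\sum_{k\ge1}w_ky^{k-1}$. Comparing coefficients,

$$w_1=1,\qquad w_2-2w_1=1-e,\qquad w_{j+1}-2w_j+w_{j-1}=1/j!\quad(j\ge2).$$

Also $0\le w_k\le e/(k+1)!$. Together with $w_1=1$, this shows that $w_k\le1/k!$ for all $k$. By (D.1), it also shows that the sums below converge absolutely.

Multiply (D.2) by $w_k$, sum over $k$, and collect terms:

$$\begin{aligned}0&\le a_0+\sum_{j\ge1}\Big(w_{j+1}(a_j-a_j')+\frac{a_j'}{j!}\Big)-e\,a_1'+s^{-2}\sum_{k\ge1}w_ka_k\\&\le1-e\,a_1'+s^{-2}.\end{aligned}$$

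The last step uses $w_{j+1}\le1/j!$, $a_j'\le a_j$ and (D.1). ∎

### D.2 Finite Tolerance

The matrix $S$ may oscillate on scales smaller than $r$, so we cannot simply differentiate in the tolerance. The next lemma averages out those oscillations.

**Lemma D.2.** *Let $r\le1\le s$, and let $P$ be the output law of any solver. Then*

$$\Big\|\frac{dP}{dP_0}-1\Big\|_{L^2(P_0)}\le r\sqrt{\frac{1+s^{-2}}e}+6r^{5/4}.$$

*Proof.* By duality, it suffices to bound $\mathbb Ef(Y)-\mathbb Ef(Y_0)$ for $f$ as above. Put

$$v=x(b)-x_0(b),\qquad K=e^{\langle v,N\rangle-|v|^2/2}.$$

Then $\mathbb Ef(Y)=\mathbb E[f(Y_0)K]$, and $\mathbb E(K-1-\langle v,N\rangle)^2\le e^{r^2}-1-r^2\le r^4$. Consequently,

$$\mathbb Ef(Y)-\mathbb Ef(Y_0)\le\mathbb E\langle v,g\rangle+r^2.\tag{D.3}$$

Let $\rho=r^{1/4}$. Write $b=\sqrt{1-\rho^2/s^2}\;\tilde b+\rho G$, with independent $\tilde b\sim\gamma$ and $G\sim\mathcal N(0,I)$. Put $\tilde g=g(\tilde b)$. Expanding $g$ in Hermite polynomials and using $1-y^k\le k(1-y)$ gives

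$$\mathbb E|g-\tilde g|^2\le2\rho^2\,\mathbb E|\nabla g|^2\le2\rho^2a_2\le4\rho^2.\tag{D.4}$$

For any vector $z$, (A.1) implies $J^*(b+z)\ge J^*(b)+\langle z,x(b)\rangle-r^2/2$. So for almost every $b$,

$$\langle v,z\rangle\le\frac{r^2}2+\int_0^1(1-t)\langle z,S(b+tz)z\rangle\,dt .$$

Condition on $\tilde b$ with $\tilde g\ne0$. Let $n=\tilde g/|\tilde g|$ and $y=\mathbb E[\langle n,S(b)n\rangle\mid\tilde b]$. Take $z=hn$ with $h=r/(\sqrt y+\rho)$. The conditional laws of $b$ and $b+tz$ are within $h/\rho$ in total variation, and $\langle n,Sn\rangle\in[0,1]$. Thus

$$\mathbb E[\langle v,n\rangle\mid\tilde b]\le\frac{r^2}{2h}+\frac h2\Big(y+\frac h\rho\Big)\le r\sqrt y+\frac{r\rho}2+\frac{r^2}{2\rho^3}=r(\sqrt y+\rho).$$

Multiply by $|\tilde g|$ and average. By Cauchy–Schwarz and $\mathbb E|\tilde g|^2=a_1\le1$,

$$\mathbb E\langle v,\tilde g\rangle\le r\big(\mathbb E\langle\tilde g,S(b)\tilde g\rangle\big)^{1/2}+r\rho .$$

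By (D.4), replacing $\tilde g$ with $g$ costs at most $2r\rho$ on each side. Lemma D.1 and (D.3) complete the proof. ∎

### D.3 Proof of Theorem 3.3(b)

Let $\ell_\pm=dP_\pm/dP_0$ and $M_\pm=\max\{\ell_\pm,1/\ell_\pm\}$. Expectations and norms of these functions are taken under $P_0$.

Each $\ell_\pm$ equals $\mathbb E[K\mid Y_0]$ for the corresponding $K$ of Lemma D.2. For $t\ge1$, the function $y\mapsto(\max\{y,1/y\}^t-1)^4$ is convex on $(0,\infty)$. So for $1\le t\le2/r$, Jensen's inequality gives

$$\|M_\pm^t-1\|_4\le\big\|e^{t(r|G|+r^2/2)}-1\big\|_4=O(tr),\qquad G\sim\mathcal N(0,1).\tag{D.5}$$

Taylor's theorem gives

$$y^\alpha-1-\alpha(y-1)\le\tfrac{\alpha(\alpha-1)}2(y-1)^2\max\{1,y^{\alpha-2}\}.$$

Substitute $y=\ell_+/\ell_-$, integrate against $P_-$, and use $\log z\le z-1$. We obtain

$$\begin{aligned}D_\alpha(P_+\|P_-)&\le\frac\alpha2\,\mathbb E\big[(\ell_+-\ell_-)^2M_+^\alpha M_-^\alpha\big]\\&\le\frac\alpha2\Big(\|\ell_+-\ell_-\|_2^2+\|\ell_+-\ell_-\|_4^2\,\|M_+^\alpha M_-^\alpha-1\|_2\Big).\end{aligned}$$

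By Lemma D.2, the first term in parentheses is at most $4r^2\big(1/e+O(s^{-2}+r^{1/4})\big)$. By (D.5) and $|\ell_\pm-1|\le M_\pm-1$, the second is $O(r^2\cdot\alpha r)$. ∎

### D.4 Proof of Theorem 3.3(c)

The lower bound is part (a). For the upper bound, take neighbors with objectives $J,J'$, solvers $x,x'$ and output laws $P,P'$. Define the hybrid

$$\hat x(b)=x'\big(\nabla J'(x_0(b))\big),$$

and let $\hat P$ be the law of $\hat x(b)+N$.

The map $\nabla(J-J')$ is $(\beta/\lambda)$-Lipschitz, and $|\hat x-x_0|\le r$. Hence $\hat x$ is a solver for $J$ with tolerance $r(1+\beta/\lambda)$, and part (b) applies to $P$ and $\hat P$.

The laws $\hat P$ and $P'$ come from applying the same post-processing to the two exact minimizers. By Theorem 2.1, their divergence at any fixed order is $O(\mu+\beta/\lambda)=o(r^2)$.

For fixed $p>1$, the weak triangle inequality (Mironov, 2017, Proposition 11) states that

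$$D_\alpha(P\|P')\le\frac{\alpha-1/p}{\alpha-1}D_{p\alpha}(P\|\hat P)+D_{(p\alpha-1)/(p-1)}(\hat P\|P').$$

It follows that

$$\limsup\frac{\epsilon_\alpha^*}{2\alpha r^2}\le\frac{p\alpha-1}{\alpha-1}\cdot\frac1e .$$

Letting $p\downarrow1$ completes the proof. ∎
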